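\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ze}{\varepsilon}
\newcommand{\zf}{\varphi}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
\Large\textbf{Minimal control energy and classical limit for a two-dimensional Rashba gas in a uniform electric field}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}{0.85\textwidth}
\section*{\textsf{Abstract}}
\small
We study the optimal control of a two-dimensional gas of non-interacting particles with uniform Rashba coupling $\lambda$ and uniform in-plane Zeeman field. The control is a spatially uniform electric field $u(t)$, and no other potential is present. We prove that, for every pulse shape, the probability of a transition between the two spin bands, integrated over the momentum, is at most $C\lambda^{-1/2}\|u\|_{L^1}^{1/2}\|u\|_{L^2}$. For given duration and energy, no pulse can therefore exceed the Schwinger rate of a constant field by more than a universal factor. We then consider the least energy needed to exchange the band populations in time $T$ on a regular momentum region $\Omega$, with relative error $\ze$ and no net momentum transfer. As $\lambda T\to\infty$, it is asymptotic to $\kappa(\ze)\lambda^{2/3}|\Omega|^{4/3}T^{-1/3}$, where $\kappa(\ze)$ does not depend on $\Omega$. Finally, we take $\lambda$ of order $1/\hbar$ and a band-diagonal gas with integrable phase-space density. For a class of bounded goals, classical two-band transport is accurate uniformly over all controls whose squared $L^2$ norm is $o(\hbar^{-2/3})$, or whose squared $H^1$ norm is $o(\hbar^{-4/3})$. Both exponents are sharp.
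\end{minipage}
\end{center}

\section{Introduction}

The Rashba interaction makes it possible to act on the spin of an electron through its motion, and hence by electric signals alone \cite{Manchon}. Optimal Control (OC) offers a systematic way of designing such signals when the available energy is limited \cite{Koch}. For particle gases, OC problems have recently been formulated in the Wigner formalism \cite{MRBB,MNGF}. In \cite{Morandi}, Morandi considered a coherent state with Rashba and Zeeman energies of order $\hbar$, and showed that the quantum optimality system converges to that of one classical particle carrying a spin vector. This raises two questions. How much energy does it take to control the spin of an extended gas when the spin-orbit coupling is strong? Up to which cost can the quantum problem be replaced by a classical one?

When the spin-orbit energy is of order one, the natural classical model consists of two Liouville equations, one for each spin band \cite{GMMP}. The bands touch at a conical point, near which Landau--Zener transitions occur. For a fixed smooth potential these transitions are well understood \cite{Hagedorn,FG,LT}, and they have been included in kinetic models \cite{MS,FM}. Such results do not cover an OC problem in which the field is chosen after $\hbar$. The control may be large and rough, it may resonate with the spin precession, and it may sweep the gas across the conical point many times so that successive transitions interfere.

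The same two-level equation describes the creation of electron-hole pairs in graphene. A constant field $u$ creates pairs at a rate proportional to $|u|^{3/2}$, which is the massless two-dimensional form of Schwinger's law \cite{Schwinger,ACM,DM}; for the Rashba gas see \cite{VT}. Time-dependent fields produce strong interference effects \cite{FGLM}, and pulse shapes have been optimized numerically in quantum electrodynamics and in graphene \cite{Kohlfurst,Gagnon}. For a single momentum, the transition amplitude is bounded by the angle swept by the precession axis (see e.g. \cite{geom}), but this angle is not square integrable in the momentum. Controllability results for ensembles of Bloch equations \cite{LK,BCR,RABS} do not address the cost in this two-dimensional geometry. We are not aware of a previous bound with the Schwinger scaling that holds for arbitrary pulses.

We answer both questions for a non-interacting planar gas with uniform Rashba coupling and uniform in-plane Zeeman field, whose only potential is that of a uniform control field. Theorem \ref{th_bound} shows that, for given duration and energy, the Schwinger rate is an upper bound for all pulses, up to a universal factor. Theorem \ref{th_energy} gives the leading term of the minimal energy needed to invert the bands on a prescribed region, in terms of a universal constant that we do not compute. Theorem \ref{th_limit} determines, for band-diagonal initial states, the exact order of the cost at which the classical model stops being uniformly valid. The order is $\hbar^{-2/3}$ for an $L^2$ cost and $\hbar^{-4/3}$ for an $H^1$ cost.

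The main point of the analysis is that the phase accumulated between two transitions is a convex function of the momentum, whatever the control. This limits the amount of constructive interference. We combine this observation with known tools. The dyadic splitting of a bilinear form in time follows \cite{KT}. The passage from a linear estimate to the full propagator through variation norms comes from the theory of the nonlinear Fourier transform \cite{CK,OSTTW}. Our elementary pulse is a chirped adiabatic passage, as in \cite{RABS}, and the packing argument is modelled on the thermodynamic limit of Lieb and Lebowitz \cite{LL}.

\section{Quantum dynamics}\label{sec_dyn}

We consider the Hamiltonian
\begin{align}
\mathcal{H}=\frac{|p|^2}{2m}-u(t)\cdot x+\hbar\,(p\wedge K-B)\cdot\sigma ,\qquad x\in\R^2,\quad p=-i\hbar\nabla_x , \label{Ham}
\end{align}
on $L^2(\R^2,\mathbb{C}^2)$. Here $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices and $\sigma_0$ is the identity. Throughout the paper we make the following assumption.
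\begin{itemize}
\item[AS:] The Rashba field is $K=\lambda e_3$ with a constant $\lambda>0$, the Zeeman field $B$ is constant and orthogonal to $e_3$, and $u\in L^2([0,T],\R^2)$.
\end{itemize}
The scaling of \cite{Morandi} corresponds to $\lambda$ fixed, and strong coupling corresponds to $\lambda$ of order $1/\hbar$. Under AS we have $B=p_*\wedge K$ for some $p_*\in\R^2$. After a constant rotation of the spin basis, the last term of Eq. \eqref{Ham} reads $\hbar\lambda(p-p_*)\cdot\sigma$. We measure momenta from $p_*$. This only adds a constant to the scalar velocity $p/m$, so we take $p_*=0$. The band projectors are $\Pi_\pm(p)=\frac12(\sigma_0\pm p\cdot\sigma/|p|)$.

Let $a(t)\doteq-\int_0^tu\dif s$. A particle with initial momentum $p$ has momentum $p-a(t)$ at time $t$, so $a(t)$ is the position of the conical point as seen by the gas. In the momentum representation, the Schr\"odinger equation is solved by
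\begin{align}
\widehat\psi(t,p-a(t))&=e^{-i\mathcal S(t,p)/\hbar}\,\U(t,p)\,\widehat\psi(0,p), & \mathcal S&\doteq\int_0^t\frac{|p-a|^2}{2m}\dif s, \label{sol}\\
i\partial_t\U&=\lambda\,(p-a(t))\cdot\sigma\;\U, & \U(0,p)&=\sigma_0 . \label{fiber}
\end{align}
The curve $a([0,T])$ has zero area. For $p$ outside it, we write $p-a(t)=d\,n$ with $d>0$, $n=(\cos\theta,\sin\theta)$ and $\theta$ continuous in $t$. With $v\wedge w=v_1w_2-v_2w_1$ for planar vectors, we have $\dot\theta=(n\wedge u)/d$. The dynamical phase and the adiabatic propagator are
\begin{align*}
\zf(t,p)\doteq2\lambda\int_0^t|p-a(s)|\dif s,\qquad \U_{ad}\doteq e^{-i\theta(t)\sigma_3/2}\,e^{-i\zf\sigma_1/2}\,e^{i\theta(0)\sigma_3/2}.
\end{align*}
We define the adiabatic error and the transition probability by
\begin{align*}
D_u(p)\doteq\sup_{t\le T}\|\U(t,p)-\U_{ad}(t,p)\|,\qquad P_u(p)\doteq\|\Pi_-(p-a(T))\,\U(T,p)\,\Pi_+(p)\|^2 .
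\end{align*}
Since $\U_{ad}$ preserves the bands, $P_u\le D_u^2$. By unitarity, $P_u$ is also the probability of the opposite transition.

For $z\in L^1([0,T],\mathbb C)$, let $\mathcal C[z]$ solve $i\dot{\mathcal C}=-\frac12(\mathrm{Re}\,z\;\sigma_3+\mathrm{Im}\,z\;\sigma_2)\,\mathcal C$ with $\mathcal C(0)=\sigma_0$. Substitution in Eq. \eqref{fiber} gives $\U=e^{-i\theta(t)\sigma_3/2}e^{-i\zf\sigma_1/2}\,\mathcal C[\dot\theta e^{i\zf}]\,e^{i\theta(0)\sigma_3/2}$, and therefore
\begin{align}
D_u(p)=\sup_{t\le T}\|\mathcal C[\dot\theta e^{i\zf}](t)-\sigma_0\| . \label{DC}
\end{align}
We fix $q\doteq14/9$ and denote by $V$ the $\frac53$-variation in time,
\[
V(X)\doteq\sup_{t_0<\dots<t_N}\Big(\sum_i\|X(t_i)-X(t_{i-1})\|^{5/3}\Big)^{3/5}.
\]
Note that $\frac32<q<\frac53<2$. The following facts are known, and we recall their proofs in Appendix \ref{app}.

\begin{lemma}\label{lem_tools}
Let $\mathsf H_1,\mathsf H_2$ be integrable hermitian matrix functions, and let $i\dot U_j=\mathsf H_jU_j$, $U_j(0)=\sigma_0$.
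\begin{itemize}
\item[(i)] $\sup_t\|U_1-U_2\|\le(1+\|\mathsf H_1\|_{L^1}+\|\mathsf H_2\|_{L^1})\sup_t\|\int_0^t(\mathsf H_1-\mathsf H_2)\dif s\|$.
\item[(ii)] $\sup_t\|U_1-\sigma_0\|\le C\,V(\int_0^{\cdot}\mathsf H_1\dif s)$.
\item[(iii)] Let $b$ be bounded and measurable on $[0,T]\times Q$, and $X_w(t,p)=\int_0^tb(s,p)w(s)\dif s$. If $\|X_w(T,\cdot)\|_{L^2(Q)}\le A\|w\|_{L^q}$ for all $w$, then $\|V(X_w)\|_{L^2(Q)}\le CA\|w\|_{L^q}$.
\end{itemize}
\end{lemma}

Part (i) and one integration by parts give the usual adiabatic estimate. For any two-level system with a smooth, nonvanishing, planar field, the adiabatic error on a time interval is at most
\begin{align}
C\Big(1+\int|\dot\theta|\dif t\Big)\Big(\sup|\dot\theta/\dot\zf|+\int|\partial_t(\dot\theta/\dot\zf)|\dif t\Big). \label{adiab}
\end{align}
Our first result requires neither a gap nor any regularity of the field. We set
\begin{align*}
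W_j(u)\doteq\int_{\{4^j\le|u|<4^{j+1}\}}|u|^{3/2}\dif t,\qquad [u]\doteq\Big(\sum_{j\in\mathbb Z}W_j(u)^{1/2}\Big)^2 .
\end{align*}

\begin{theorem}\label{th_bound}
There is a universal constant $C$ such that, under AS,
\begin{align}
\int_{\R^2}D_u^2\dif p\le C\lambda^{-1/2}\,[u] . \label{bound}
\end{align}
In particular, with another universal constant,
\begin{align}
\int_{\R^2}P_u\dif p\le\int_{\R^2}D_u^2\dif p\le C\lambda^{-1/2}\|u\|_{L^1}^{1/2}\|u\|_{L^2}\le C\lambda^{-1/2}\,T^{1/4}\|u\|_{L^2}^{3/2}. \label{bound2}
\end{align}
Moreover, if $\zeta:[0,T]\to[0,1]$ is measurable and vanishes where $|a(t)|>\rho$, then
\begin{align}
\int_{|p|\le\rho}\sup_t\|\mathcal C[\zeta\dot\theta e^{i\zf}]-\sigma_0\|^2\dif p\le C\lambda^{-1/2}\,[u\mathbf 1_{\{|a|\le2\rho\}}] . \label{bound_loc}
\end{align}
\end{theorem}

It is useful to compare this with a constant field. The conical point then moves along a line with speed $|u|$. By the Landau--Zener formula \cite{Zener}, a momentum at distance $y$ from the line changes band with probability $e^{-\pi\lambda y^2/|u|}$. Integration over $y$ gives the Schwinger rate $\lambda^{-1/2}|u|^{3/2}$. Multiplied by $T$, this is the last expression in Eq. \eqref{bound2} without the factor $C$. In general $[u]\ge\int|u|^{3/2}\dif t$, with equality when $|u|$ takes only one nonzero value, however the direction of $u$ varies. We do not know whether $[u]$ can always be replaced by $\int|u|^{3/2}\dif t$.

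The proof has three steps. $I$: an oscillatory estimate based on convexity. $II$: a bound on the first-order transition amplitude when the momentum and the conical point lie in two given squares. $III$: the sum over all squares and scales. The change of time $t\mapsto\lambda t$ replaces $u$ by $u/\lambda$. Each level set of $u/\lambda$ meets at most two level sets of $u$, and conversely. We may therefore assume $\lambda=1$.

\subsection*{$I$: Convexity of the dynamical phase}

In steps $I$ and $II$, $Q$ and $Q'$ are unit squares with $10\le\operatorname{dist}(Q,Q')\le26$, and $3Q$, $3Q'$ are the concentric open squares of side $3$. The vectors $p-a$ with $p\in3Q$ and $a\in3Q'$ have length between $7$ and $32$, and any two of them form an angle smaller than $\pi/3$. A line parallel to one of these vectors will be called \emph{radial}. We set
\[
S\doteq\{t:a(t)\in Q'\},\qquad\widetilde S\doteq\{t:a(t)\in3Q'\}.
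\]

\begin{lemma}\label{lem_osc}
Let $t<t'$ with $|\widetilde S\cap[t,t']|\ge M>0$, and let $\ell\ge1$. Suppose that $Z\in C^1(\overline Q)$ satisfies $\int_{\Lambda\cap Q}|Z|\le1$ and $\int_{\Lambda\cap Q}|\nabla Z|\le\ell$ on every radial line $\Lambda$. Then
\[
\Big|\int_Qe^{i(\zf(t',p)-\zf(t,p))}Z(p)\dif p\Big|\le C\,(\ell/M)^{1/2}.
\]
\end{lemma}

\begin{proof}
The phase $\Psi(p)=2\int_t^{t'}|p-a(s)|\dif s$ is convex. It need not be smooth, since the curve may cross $Q$. Let $p_0$ minimize $\Psi$ on $\overline Q$, let $\bar a\in3Q'$ be the mean of $a$ over $\widetilde S\cap[t,t']$, and let $v=(p_0-\bar a)/|p_0-\bar a|$. We use polar coordinates $p=p_0+r\omega$, $0\le r\le r(\omega)$, on $\overline Q$. The distance of $p$ from the radial line $p_0+\R v$ is $y=r|v\wedge\omega|$.

Along a ray we have $\partial_r^2|p-a|=((p_0-a)\wedge\omega)^2/|p-a|^3$. By Jensen's inequality, the times in $\widetilde S$ contribute at least $cM(v\wedge\omega)^2$ to $\partial_r^2\Psi$. The remaining times contribute a convex function to $\Psi$, and $\partial_r\Psi\ge0$ at $r=0^+$ by minimality. Hence $\partial_r\Psi$ is nondecreasing and $\partial_r\Psi\ge cMy^2/r$. The first derivative test gives
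\[
|F(r,\omega)|\le\frac{Cr}{My^2},\qquad\text{where }F(r,\omega)\doteq\int_r^{r(\omega)}e^{i\Psi(p_0+r'\omega)}\dif r'.
\]
Let $\chi=\chi_0(y/h)$, where $0\le\chi_0\le1$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Integrating along the lines parallel to $v$, we get $\int_Q(1-\chi)|Z|\le4h$. In the remaining integral we integrate by parts along each ray. There are no boundary terms and $r|\partial_r\chi|\le C$, so
\[
\Big|\int_Qe^{i\Psi}\chi Z\dif p\Big|=\Big|\iint F\,\partial_r(r\chi Z)\dif r\dif\omega\Big|\le C\int_{Q\cap\{y\ge h\}}\frac{|Z|+|\nabla Z|}{My^2}\dif p\le\frac{C\ell}{Mh}.
\]
The last step uses the lines parallel to $v$ again. We choose $h=(\ell/M)^{1/2}$.
\end{proof}

\subsection*{$II$: First-order amplitude on a pair of squares}

\begin{lemma}\label{lem_lin}
Assume $\int_{\widetilde S}|u|^{3/2}\dif t\le1$. Then, for all $w\in L^q(S,\R^2)$,
\[
\Big\|\int_S\frac{n\wedge w}{d}\,e^{i\zf}\dif t\Big\|_{L^2(Q)}\le C\|w\|_{L^q}.
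\]
\end{lemma}

\begin{proof}
It suffices to treat $\mathcal Tw(p)=\int b(t,p)e^{i\zf(t,p)}w(t)\dif t$, where $w$ is scalar and vanishes outside $S$, and $b$ is a component of $n/d$. For $t\in\widetilde S$, each $p$-derivative of $b$ is bounded on $3Q$ by a universal constant.

\emph{One interval.} Let $I\subset\widetilde S$ be an interval of length at most $\ell$, where $\ell\ge1$. Fix $t_I\in I$ and write $\mathcal T(w\mathbf 1_I)=e^{i\zf(t_I,\cdot)}G_I$. We claim that, on every radial line $\Lambda$,
\begin{align}
\|G_I\|_{L^2(\Lambda\cap Q)}\le C\|w\|_{L^2(I)},\qquad\|\nabla G_I\|_{L^2(\Lambda\cap Q)}\le C\ell\|w\|_{L^2(I)}. \label{one}
\end{align}
For $s\ne t$ in $I$, the function $(\zf(t,\cdot)-\zf(s,\cdot))/(t-s)$ is an average of functions $2|p-a|$ with $a\in3Q'$. Its derivatives are bounded on $3Q$, and its derivative along $\Lambda$ has modulus at least $1$. We multiply $|G_I|^2$ by a nonnegative smooth cut-off supported in $3Q$ and equal to $1$ on $Q$, expand the square, and integrate by parts twice along $\Lambda$. The resulting kernel is bounded by $C(1+|t-s|)^{-2}$, and Schur's test gives the first inequality. The gradient of $G_I$ has the same form as $G_I$, with amplitude $\nabla b+ib\nabla(\zf(t,\cdot)-\zf(t_I,\cdot))$. This amplitude has $C^2$ norm at most $C\ell$, which gives the second inequality.

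\emph{Two separated windows.} We use the clock $\mu(t)=|\widetilde S\cap[0,t]|$. For a dyadic interval $J$, let $w_J$ be the restriction of $w$ to the time interval $\mu^{-1}(J)$. Let $J,J'$ have length $M\ge1$ and distance at least $M$. Lemma \ref{lem_osc}, with $\ell=1$ and $Z$ a multiple of $b(t,\cdot)b(t',\cdot)$, gives
\begin{align}
|\langle\mathcal Tw_J,\mathcal Tw_{J'}\rangle_{L^2(Q)}|\le CM^{-1/2}\|w_J\|_{L^1}\|w_{J'}\|_{L^1}. \label{L1}
\end{align}
Next, consider the components of $\widetilde S\cap\mu^{-1}(J)$ that meet $S$. During each of them, except possibly the last, the curve travels from $Q'$ to the boundary of $3Q'$. By H\"older's inequality and the hypothesis, their number is at most
\[
1+\int_{\widetilde S\cap\mu^{-1}(J)}|u|\dif t\le1+M^{1/3}.
\]
Their total duration is at most $M$. We can thus cut them into at most $3M^{1/3}$ intervals $I$ of length at most $\ell=M^{2/3}$. We obtain intervals $I'$ from $J'$ in the same way. By Eq. \eqref{one}, Lemma \ref{lem_osc} applies to a multiple of $\overline{G_I}G_{I'}$ and to the times $t_I,t_{I'}$. It yields
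\[
|\langle\mathcal T(w\mathbf 1_I),\mathcal T(w\mathbf 1_{I'})\rangle_{L^2(Q)}|\le CM^{-1/6}\|w\|_{L^2(I)}\|w\|_{L^2(I')}.
\]
Summing over $I$ and $I'$ with the Cauchy--Schwarz inequality, we find
\begin{align}
|\langle\mathcal Tw_J,\mathcal Tw_{J'}\rangle_{L^2(Q)}|\le CM^{1/6}\|w_J\|_{L^2}\|w_{J'}\|_{L^2}. \label{L2}
\end{align}
We interpolate Eqs. \eqref{L1} and \eqref{L2} with weights $2/7$ and $5/7$. Since $\frac27+\frac5{14}=\frac1q$ and $-\frac17+\frac5{42}=-\frac1{42}$, the Riesz--Thorin theorem gives
\begin{align}
|\langle\mathcal Tw_J,\mathcal Tw_{J'}\rangle_{L^2(Q)}|\le CM^{-1/42}\|w_J\|_{L^q}\|w_{J'}\|_{L^q}. \label{Lq}
\end{align}

\emph{Summation.} Equation \eqref{Lq} also holds for equal or adjacent intervals of length $M=1$, because $b$ is bounded and $|S\cap\mu^{-1}(J)|\le1$. The quadrant $[0,\infty)^2$ is partitioned by these products $J\times J'$, together with the products of two dyadic intervals of equal length $M\ge1$ that are neither equal nor adjacent but have adjacent parents. Each $J$ has a bounded number of partners. For fixed $M$ we have $\sum_J\|w_J\|_{L^q}^2\le\|w\|_{L^q}^2$, since $q\le2$. The sum over $M=1,2,4,\dots$ converges.
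\end{proof}

\subsection*{$III$: Sum over the scales}

\begin{proof}[Proof of Th. \ref{th_bound}]
Call $(Q,Q')$ a Whitney pair if $Q,Q'$ are half-open dyadic squares of the same side $R$ at distance at least $10R$, whose parents are at distance less than $20R$. The products $Q\times Q'$ partition the set $\{(p,a):p\ne a\}$. Each square has a bounded number of partners, and $10R\le|p-a|\le26R$ on $Q\times Q'$.

Let $\nu$ be the image of the measure $|u|^{3/2}\dif t$ under $t\mapsto a(t)$, and let
\[
\mathcal G\doteq\big\{p:\ \nu(\{a:|p-a|\le28R\})\le R^2\ \text{ for all }R>0\big\}.
\]
The Hardy--Littlewood maximal inequality gives $|\R^2\setminus\mathcal G|\le C\nu(\R^2)\le C[u]$. Since $D_u\le2$, it remains to integrate over $\mathcal G$. If $(Q,Q')$ is a Whitney pair and $Q$ meets $\mathcal G$, then $\nu(3Q')\le R^2$.

Let $u_j=u\mathbf 1_{\{4^j\le|u|<4^{j+1}\}}$. The primitive of $\dot\theta e^{i\zf}$ is the sum, over $j$ and over all Whitney pairs, of
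\[
X_{j,Q,Q'}(t,p)=\mathbf 1_Q(p)\int_0^t\mathbf 1_{Q'}(a)\,\frac{n\wedge u_j}{d}\,e^{i\zf}\dif s .
\]
The terms with $R<2^j$ have altogether a total variation of at most
\[
Y_0(p)=\sum_j\int_0^T\frac{|u_j|}{d}\,\mathbf 1_{\{d\le26\cdot2^j\}}\dif t,\qquad\text{and}\qquad\int Y_0\dif p\le C\sum_j2^j\|u_j\|_{L^1}\le C[u].
\]
Now let $R\ge2^j$, and let $Q$ meet $\mathcal G$. The scaling $(p,a,t,u)\mapsto(p/R,a/R,Rt,u/R^2)$ leaves $\zf$ and $X_{j,Q,Q'}$ unchanged, and it turns $\nu(3Q')\le R^2$ into the hypothesis of Lemma \ref{lem_lin}. That lemma and Lemma \ref{lem_tools}(iii) give
\[
\int V(X_{j,Q,Q'})^2\dif p\le CR^2\Big(R^{1-2q}\int_{\{a\in Q'\}}|u_j|^q\dif t\Big)^{2/q}.
\]
Put $W_{j,Q'}=\int_{\{a\in Q'\}}|u_j|^{3/2}\dif t$, so that $W_{j,Q'}\le R^2$. Since $2q-3=1/9$, the quantity in parentheses is at most $C(2^j/R)^{1/9}W_{j,Q'}/R^2\le C$. As $2/q>1$, we obtain
\[
\int V(X_{j,Q,Q'})^2\dif p\le C\,(2^j/R)^{1/9}\,W_{j,Q'} .
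\]
Let $Y_1$ be the sum of $V(X_{j,Q,Q'})$ over all the terms with $R\ge2^j$. For fixed $j$ and $R$, the squares $Q$ have bounded overlap, and so do the squares $Q'$. Therefore
\[
\|Y_1\|_{L^2(\mathcal G)}\le C\sum_j\sum_{R\ge2^j}(2^j/R)^{1/18}\,W_j(u)^{1/2}\le C[u]^{1/2}.
\]
By Eq. \eqref{DC} and Lemma \ref{lem_tools}(ii), $D_u^2\le C\min(1,Y_0+Y_1)^2\le C(Y_0+Y_1^2)$. This proves Eq. \eqref{bound}. Equation \eqref{bound2} follows by summing the square roots of $W_j(u)\le\min(2^{j+1}\|u\|_{L^1},2^{-j}\|u\|_{L^2}^2)$.

For Eq. \eqref{bound_loc}, we repeat the argument with $\zeta u_j$ in place of $u_j$. The pairs that contribute satisfy $10R\le2\rho$, so that $3Q'\subset\{|a|\le2\rho\}$. We can thus define $\nu$ and $u_j$ from $u\mathbf 1_{\{|a|\le2\rho\}}$ instead of $u$.
\end{proof}

\section{Optimal Control of the quantum dynamics}\label{sec_oc}

The two bands carry opposite spins. Exchanging their populations on a set $\Omega$ of momenta thus reverses the spin polarization of the particles in $\Omega$. We ask the control to do this while leaving the other populations unchanged and transferring no net momentum. We call $\Omega\subset\R^2$ \emph{regular} if it is nonempty, open and bounded, and its boundary has zero area. The OC problem is
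\begin{align}
\E(\lambda,T,\Omega,\ze)\doteq\inf\Big\{\int_0^T|u|^2\dif t\ :\ \int_0^Tu\dif t=0,\quad\|P_u-\mathbf 1_\Omega\|_{L^1(\R^2)}\le\ze|\Omega|\Big\}. \label{OC}
\end{align}

\begin{theorem}\label{th_energy}
For every $\ze\in(0,1)$ there is a constant $\kappa(\ze)\in(0,\infty)$ such that, under AS and for every regular set $\Omega$,
\[
\E(\lambda,T,\Omega,\ze)=\big(\kappa(\ze)+o(1)\big)\,\frac{\lambda^{2/3}\,|\Omega|^{4/3}}{T^{1/3}}\qquad\text{as }\lambda T\to\infty .
\]
Moreover, $\kappa(\ze)\ge c\,(1-\ze)^{4/3}$ with a universal constant $c>0$.
\end{theorem}

The field $r^2u(rt)$ on $[0,T/r]$ has transition probability $P_u(p/r)$ and energy $r^3\|u\|_{L^2}^2$. Together with the change of time used above, this gives
\begin{align}
\E(\lambda,T,r\Omega,\ze)=\lambda r^3\,\E(1,\lambda rT,\Omega,\ze). \label{scal}
\end{align}
At strong coupling and fixed $T$, inverting a region $r\Omega$ with $r\gg\hbar$ therefore costs an energy of order $r^{8/3}\hbar^{-2/3}$. This diverges for $r\gg\hbar^{1/4}$ and vanishes for $r\ll\hbar^{1/4}$. In particular, it vanishes on the scale $r\sim\hbar^{1/2}$ of a coherent state placed at the conical point.

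By Eq. \eqref{scal} we may assume $\lambda=1$. We call \emph{pulse} a field with zero mean on a bounded time interval, and we call $\|P_u-\mathbf 1_\Omega\|_{L^1}$ its \emph{error} for $\Omega$. We proceed in three steps. $I$: we construct a pulse that inverts an annulus. $II$: we show that pulses can be concatenated so that their errors add. $III$: we fill a large set with copies of a given one.

\subsection*{$I$: Inversion of an annulus}

\begin{lemma}\label{lem_seed}
For every $\ze>0$ there are an annulus $\Omega_0$ and a pulse whose error for $\Omega_0$ is at most $\ze|\Omega_0|$.
\end{lemma}

\begin{proof}
Let $b\in C^\infty(\R)$ be positive on $(0,1)$ and zero elsewhere. Put $g(\tau)=b(\tau/L)e^{2i(\tau-\tau^2/L)}$ and $\sigma_+=(\sigma_1+i\sigma_2)/2$. For $s\in\R$, let $P_0(s)$ be the transition probability between the eigenstates of $\sigma_3$ for the generator
\begin{align}
g(\tau)e^{2is\tau}\sigma_++\text{h.c.},\qquad0\le\tau\le L . \label{rwa}
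\end{align}
This is the interaction picture of the planar field $(s+1-2\tau/L)\sigma_3+b(\tau/L)\sigma_1$, which never vanishes if $s\ne\pm1$. Its initial and final directions are opposite for $|s|<1$ and equal for $|s|>1$. By Eq. \eqref{adiab}, the adiabatic error is at most $C_s/L$, with $C_s\le Cs^{-2}$ for $|s|\ge2$. By dominated convergence, we can fix $L$ so that
\[
\int_\R(1+|s|)\,|P_0(s)-\mathbf 1_{(-1,1)}(s)|\dif s\le\ze .
\]
From now on the constants may depend on $L$. For small $\eta>0$, let $\Omega_0=\{p:||p|-1|<\eta\}$ and $s(p)=(|p|-1)/\eta$. Then $|\Omega_0|=4\pi\eta$ and $\|P_0(s(\cdot))-\mathbf 1_{\Omega_0}\|_{L^1}\le\ze|\Omega_0|/2$.

We identify $\R^2$ with $\mathbb C$ and take $a(t)=-2\eta\,g(\eta t)e^{-2it}$ for $0\le t\le L/\eta$. For $p=|p|e^{i\vartheta}$, put $A=-ae^{-i\vartheta}$. In a basis where $p\cdot\sigma=|p|\sigma_3$, the generator of Eq. \eqref{fiber} is $(|p|+\mathrm{Re}\,A)\sigma_3+\mathrm{Im}\,A\;\sigma_1$. In the interaction picture with respect to $|p|\sigma_3$, it becomes
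\[
\big(-ie^{-i\vartheta}\eta\,g(\eta t)e^{2is(p)\eta t}\sigma_++\text{h.c.}\big)+\mathsf R(t).
\]
The entries of $\mathsf R$ are sums of bounded multiples of $\eta g(\eta t)e^{i\omega t}$ and $\eta\bar g(\eta t)e^{i\omega t}$ with $|\omega|\ge2$, so the primitive of $\mathsf R$ is $O(\eta)$. The first term is Eq. \eqref{rwa} in the time $\tau=\eta t$, up to a constant phase. Both terms are bounded in $L^1$. Lemma \ref{lem_tools}(i) gives $|P_u(p)^{1/2}-P_0(s(p))^{1/2}|\le C\eta$ for all $p\neq0$. By the Cauchy--Schwarz inequality, the integral of $|P_u-P_0(s(\cdot))|$ over $|p|\le\eta^{-1/3}$ is $O(\eta^{7/6})$.

For $|p|>\eta^{-1/3}$ we use Eq. \eqref{DC} and Lemma \ref{lem_tools}(i). Each derivative of $a$ is $O(\eta)$ and the duration is $O(1/\eta)$, so $\int|\dot\theta|\dif t\le C$. Two integrations by parts in $\int\dot\theta e^{i\zf}\dif t$ give $D_u\le C(\eta|p|^{-2}+|p|^{-3})$. The integral of $P_u$ over this region is thus $O(\eta^{4/3})$. Both corrections are $o(|\Omega_0|)$, and we choose $\eta$ small.
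\end{proof}

\subsection*{$II$: Concatenation of pulses}

\begin{lemma}\label{lem_glue}
Let $u_1,\dots,u_N$ be pulses with durations $T_i$ and errors $\epsilon_i$ for regular sets $\Omega_i$. Suppose that the sets $z_i+\Omega_i$ are disjoint, where $|z_i|\le\rho$. Then there is a pulse whose duration, energy and error for $\bigcup_i(z_i+\Omega_i)$ exceed $\sum T_i$, $\sum\|u_i\|_{L^2}^2$ and $\sum\epsilon_i$, respectively, by at most $C(\rho\sqrt N+N)$.
\end{lemma}

\begin{proof}
The points $0,z_1,\dots,z_N$ lie on a closed polygon of length at most $C\rho\sqrt N$, obtained by sweeping $\lceil\sqrt N\,\rceil$ parallel strips in turn. We move $a$ along the polygon at unit speed, and we apply $u_i$ upon reaching $z_i$. This gives $2N+1$ pieces, with transition probabilities $P^{(l)}$. For the piece $u_i$ we have $P^{(l)}(p)=P_{u_i}(p-z_i)$. For a side of the polygon, Eq. \eqref{bound2} bounds $\int P^{(l)}\dif p$ by $C$ times its length.

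After each piece, we let $a$ rest at its current position $a_l$ for a random time. These times are independent, with a fixed smooth density supported in $[0,1]$. On the Bloch sphere, the $l$-th piece is a rotation whose matrix element between the initial and the final axis $n$ is $1-2P^{(l)}$. A rest of duration $\tau$ is a rotation about $n$ by the angle $2|p-a_l|\tau$. Its expectation differs from the projection on $n$ by at most $C(1+|p-a_l|)^{-3}$. All these matrices have norm at most one. By independence and telescoping, the resulting pulse $u$ satisfies
\begin{align}
\Big|\mathbb E(1-2P_u)-\prod_l(1-2P^{(l)})\Big|\le C\sum_l(1+|p-a_l|)^{-3}. \label{deph}
\end{align}
Let $\Omega=\bigcup_i(z_i+\Omega_i)$. By disjointness, $1-2\,\mathbf 1_\Omega=\prod_i(1-2\,\mathbf 1_{z_i+\Omega_i})$. Also $\mathbb E|P_u-\mathbf 1_\Omega|=|\mathbb EP_u-\mathbf 1_\Omega|$, because $0\le P_u\le1$. We compare the two products factor by factor and integrate over $p$, which gives
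\[
\mathbb E\|P_u-\mathbf 1_\Omega\|_{L^1}\le\sum_i\epsilon_i+C\rho\sqrt N+CN.
\]
Some choice of the resting times satisfies this bound. The bounds on the duration and the energy hold for every choice.
\end{proof}

\subsection*{$III$: Packing and existence of the limit}

A $(\beta,\ze)$\emph{-pulse} for $\Omega$ is a pulse whose duration and energy are at most $\beta|\Omega|$ and whose error for $\Omega$ is at most $\ze|\Omega|$.

\begin{lemma}\label{lem_pack}
Let $\Omega,\Omega'$ be regular and $\delta>0$. Suppose that $r\Omega$ has a $(\beta_r,\ze)$-pulse for each $r$ in an unbounded set $\mathcal R\subset(0,\infty)$. Then there is a finite set $\mathcal R_0\subset\mathcal R$ such that $L\Omega'$ has a $(\max_{\mathcal R_0}\beta_r+\delta,\ze+\delta)$-pulse for all large $L$.
\end{lemma}

\begin{proof}
Let $\delta_1>0$, and remove from $\mathcal R$ the values with $|r\Omega|<\delta_1^{-2}$. Fix a square $Q_0\supset\overline\Omega$ and let $c_0=|\Omega|/|Q_0|$. We claim that for every $j\ge0$ some square contains finitely many disjoint translates of sets $r\Omega$, $r\in\mathcal R$, which leave uncovered a fraction at most $(1-c_0/2)^j$. This is trivial for $j=0$. Given such a square for $j$, we take $r\in\mathcal R$ large, place $r\Omega$ in $rQ_0$, and fill $r(Q_0\setminus\Omega)$ with a grid of copies of that square. As $|\partial\Omega|=0$, the uncovered fraction is at most $(1-c_0)(1-c_0/2)^j+o(1)$ when $r\to\infty$. This proves the claim.

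Fix a square with uncovered fraction at most $\delta_1$, and let $\mathcal R_0$ be the set of scales it uses. For large $L$, a grid of its copies gives $N$ disjoint sets $z_i+r_i\Omega\subset L\Omega'$ that cover a fraction at least $1-2\delta_1$ of $L\Omega'$. We have $N\le\delta_1^2|L\Omega'|$ and $|z_i|\le C'L$, where $C'$ depends only on $\Omega'$. The excess in Lemma \ref{lem_glue} is then at most $C''\delta_1|L\Omega'|$, where $C''$ depends only on $\Omega'$. We conclude by taking $\delta_1$ small.
\end{proof}

\begin{proof}[Proof of Th. \ref{th_energy}]
Let $\kappa_-(\Omega)$ and $\kappa_+(\Omega)$ be the lower and upper limits of $T^{1/3}|\Omega|^{-4/3}\E(1,T,\Omega,\ze)$ as $T\to\infty$. Any field admissible in Eq. \eqref{OC} satisfies $\int P_u\dif p\ge(1-\ze)|\Omega|$. Equation \eqref{bound2} then gives $\kappa_-(\Omega)\ge c(1-\ze)^{4/3}$.

A pulse can be extended by zero without changing $P_u$. Hence, by scaling, $r\Omega$ has a $(\beta,\ze)$-pulse if and only if Eq. \eqref{OC} with $T=\beta r^3|\Omega|$ has an admissible field of energy at most
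\begin{align}
\beta|\Omega|/r=\beta^{4/3}|\Omega|^{4/3}T^{-1/3}. \label{equiv}
\end{align}
We apply Lemma \ref{lem_pack} to the dilates of the pulse of Lemma \ref{lem_seed}, taken with relative error $\ze/8$, and with $\delta=\ze/8$. We obtain $\beta_0<\infty$ such that $L\Omega$ has a $(\beta_0,\ze/4)$-pulse for all large $L$. In particular, $\kappa_+(\Omega)<\infty$.

Now let $\Omega'$ be any regular set and let $\beta^{4/3}>\kappa_-(\Omega)$. By Eq. \eqref{equiv}, $r\Omega$ has a $(\beta,\ze)$-pulse for an unbounded set of $r$. We cut $\Omega'$ by a line into regular sets $\Omega_1'$ and $\Omega_2'$, with area fractions $1-\eta$ and $\eta$, and we put $\delta=\eta\ze/2$. For all large $L$, Lemma \ref{lem_pack} gives a $(\beta+\delta,\ze+\delta)$-pulse for $L\Omega_1'$ and a $(\beta_0+\delta,\ze/4+\delta)$-pulse for $L\Omega_2'$. We join them by Lemma \ref{lem_glue} with $z_1=z_2=0$. The total error is at most $(\ze-\eta\ze/4)|L\Omega'|+C$. For large $L$, the result is therefore a $(\beta+\eta(\beta_0+1),\ze)$-pulse for $L\Omega'$.

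Using Eq. \eqref{equiv} again and letting $\eta\to0$, we get $\kappa_+(\Omega')\le\beta^{4/3}$. Thus $\kappa_+(\Omega')\le\kappa_-(\Omega)$ for all regular $\Omega$ and $\Omega'$. The limit exists and does not depend on the set.
\end{proof}

\section{Classical limit of the quantum OC problem}\label{sec_lim}

We now set $\lambda=\alpha/\hbar$, with $\alpha>0$ and $T$ fixed. As in \cite{Morandi}, the cost of a control is
\begin{align*}
k(u)=\frac12\int_0^T\big(\gamma|u|^2+\gamma'|\dot u|^2\big)\dif t ,
\end{align*}
where $\gamma>0$ and $\gamma'\ge0$ are fixed. The second term is omitted if $\gamma'=0$.

The gas is specified by two densities $f_\pm\ge0$ in $L^1(\R^2_x\times\R^2_p)$, with total mass one. Let $\varrho_\pm^\hbar$ be the mixture of scalar Gaussian coherent states with weight $f_\pm$. Its Wigner function is the convolution of $f_\pm$ with $(\pi\hbar)^{-2}e^{-(|x|^2+|p|^2)/\hbar}$. The initial density matrix is the band-diagonal operator $\sum_\pm\Pi_\pm\varrho_\pm^\hbar\Pi_\pm$, and $f^\hbar(t)$ denotes the Wigner matrix of its evolution. The goal functional is
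\begin{align}
\Phi^\hbar(u)=\tr\int f_T\,f^\hbar(T)\dif x\dif p,\qquad f_T(x,p)=\int e^{-i\xi\cdot x}g(\xi,p)\dif\omega(\xi). \label{goal}
\end{align}
Here $f_T$ is hermitian, $\omega$ is a finite measure on $\R^2$, and $g$ is a bounded measurable matrix function. The pairing is understood through the Fourier transform in $x$. This class contains the Schwartz functions and the bounded functions of $p$ alone.

In the classical model, each particle stays in its band. A particle starting from $(x,p)$ arrives at $(x+y_\pm,p-a(T))$, where $y_\pm(p)=\int_0^T\big(\frac{p-a}m\pm\alpha n\big)\dif t$. The classical goal is
\begin{align*}
\Phi^0(u)=\sum_\pm\int f_\pm(x,p)\,\tr\big[f_T(x+y_\pm,p-a(T))\,\Pi_\pm(p-a(T))\big]\dif x\dif p .
\end{align*}

\begin{theorem}\label{th_limit}
Assume AS with $\lambda=\alpha/\hbar$, and take the initial state described above. Let $s=2/3$ if $\gamma'=0$, and $s=4/3$ if $\gamma'>0$.
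\begin{itemize}
\item[(i)] If $k_\hbar=o(\hbar^{-s})$, then for every goal of the form \eqref{goal}
\[
\lim_{\hbar\to0}\ \sup_{k(u)\le k_\hbar}|\Phi^\hbar(u)-\Phi^0(u)|=0 .
\]
In particular, over any nonempty sets of such controls, the quantum and classical optimal values differ by $o(1)$, and the two problems have the same asymptotically minimizing families.
\item[(ii)] Suppose that $\Delta(p)\doteq\int(f_+-f_-)\dif x$ is continuous and not identically zero. Then there is a goal of the form \eqref{goal} such that, for every $c>0$,
\[
\limsup_{\hbar\to0}\big(\inf\Phi^\hbar-\inf\Phi^0\big)<0,
\]
where both infima are taken over the controls with zero mean and $k(u)\le c\,\hbar^{-s}$.
\end{itemize}
\end{theorem}

We divide the proof into three steps. $I$: below the threshold, the adiabatic error vanishes locally in $p$. $II$: this implies the convergence of the goal. $III$: at the threshold, we construct controls that transfer a finite fraction of the gas. In the first two steps, $u=u_\hbar$ is an arbitrary family with $k(u_\hbar)=o(\hbar^{-s})$. Constants may depend on all fixed parameters.

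\subsection*{$I$: Adiabatic behavior below the threshold}

\begin{lemma}\label{lem_loc}
For every $\rho>0$ we have $\int_{|p|\le\rho}D_u\dif p\to0$ and $\int_{\{|a|\le\rho\}}|u|\dif t=o(\hbar^{-1/3})$.
\end{lemma}

\begin{proof}
For $\gamma'=0$, this follows from Eq. \eqref{bound2} and the Cauchy--Schwarz inequality. Let $\gamma'>0$, so that $\mathcal N\doteq\|u\|_{H^1}=o(\hbar^{-2/3})$. For $R>0$, the function $\psi(a)=(R^2+|a|^2)^{1/2}$ is convex, $|\nabla\psi|\le1$, and its Hessian is at least $1/(3R)$ on $|a|\le R$. Integrating $\partial_t(\nabla\psi(a)\cdot\dot a)$ over $[0,T]$, we get
\begin{align}
\int_{\{|a|\le R\}}|u|^2\dif t\le3R\,\big(2\|u\|_{L^\infty}+\|\dot u\|_{L^1}\big)\le CR\,\mathcal N . \label{locen}
\end{align}
This gives the second claim. Summing over dyadic $R\ge1$, it also gives $\int|u|^2(1+|a|)^{-2}\dif t\le C\mathcal N$.

Let $\zeta(t)=\zeta_0(a(t))$, where $\zeta_0$ is a smooth cut-off equal to $1$ on $|a|\le2\rho$ and to $0$ on $|a|\ge3\rho$. By Eq. \eqref{bound_loc} with radius $3\rho$ and Eq. \eqref{locen},
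\[
\int_{|p|\le\rho}\sup_t\|\mathcal C[\zeta\dot\theta e^{i\zf}]-\sigma_0\|^2\dif p\le C\hbar^{1/2}\mathcal N^{3/4}\to0 .
\]
If $|p|\le\rho$ and $|a|\ge2\rho$, then $d\ge c(1+|a|)$. One integration by parts, with $\dot\zf=2\alpha d/\hbar$, yields
\[
\sup_t\Big|\int_0^t(1-\zeta)\dot\theta e^{i\zf}\dif t'\Big|\le C\hbar\Big(\|u\|_{L^\infty}+\|\dot u\|_{L^1}+\int_0^T\frac{|u|^2}{(1+|a|)^2}\dif t\Big)\le C\hbar\mathcal N .
\]
Moreover, $\int_{|p|\le\rho}\int|\dot\theta|\dif t\dif p\le C\int|u|(1+|a|)^{-1}\dif t\le C\mathcal N^{1/2}$. By Lemma \ref{lem_tools}(i), the integral of $\sup_t\|\mathcal C[\dot\theta e^{i\zf}]-\mathcal C[\zeta\dot\theta e^{i\zf}]\|$ over $|p|\le\rho$ is at most $C\hbar\mathcal N(1+\mathcal N^{1/2})$, which tends to zero.
\end{proof}

\subsection*{$II$: Convergence of the goal functional}

\begin{proof}[Proof of Th. \ref{th_limit}(i)]
Put $p'=p+\hbar\xi/2$ and $p''=p-\hbar\xi/2$. The momentum kernel $\varrho_\pm^\hbar(p',p'')$ is the Fourier transform in $x$ of the Wigner function of $\varrho_\pm^\hbar$. It converges in $L^1(\R^2_p)$, uniformly in $\xi$, to $F_\pm(\xi,p)=\int e^{-i\xi\cdot x}f_\pm\dif x$. Since $\mathcal S$ is quadratic in $p$, Eq. \eqref{sol} gives
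\[
\Phi^\hbar(u)=\sum_\pm\iint\varrho_\pm^\hbar(p',p'')\,e^{-i\xi\cdot\nabla_p\mathcal S(T,p)}\,\tr\big[g(\xi,p-a(T))\,\Gamma_\pm^\hbar\big]\dif p\dif\omega(\xi),
\]
where $\Gamma_\pm^\hbar=\U(T,p')\Pi_\pm(p')\Pi_\pm(p'')\U(T,p'')^\dagger$. The same formula gives $\Phi^0(u)$ if we replace $\varrho_\pm^\hbar$ by $F_\pm$ and $\Gamma_\pm^\hbar$ by
\[
\Gamma_\pm^0=e^{\mp i\alpha\xi\cdot\int_0^Tn\dif t}\,\Pi_\pm(p-a(T)).
\]
These matrices are bounded, and $|F_\pm|\le\int f_\pm\dif x\in L^1(\R^2_p)$. It is therefore enough to show that, for fixed $\xi$, the difference $\Gamma_\pm^\hbar-\Gamma_\pm^0$ tends to zero in measure on each disc $|p|\le\rho$. By Lemma \ref{lem_loc}, we may replace $\U$ by $\U_{ad}$.

If $|p|>2\sqrt\hbar$ and $p$ is within $\sqrt\hbar$ of the curve $a$, then the curve travels a distance at least $\sqrt\hbar$ inside the disc of radius $2\sqrt\hbar$ centered at $p$. By Fubini's theorem and Lemma \ref{lem_loc}, the momenta $|p|\le\rho$ within $\sqrt\hbar$ of the curve thus form a set of area $O(\hbar^{1/6})$. For the other momenta and small $\hbar$, we have $d\ge\sqrt\hbar/2$ on the segment $[p'',p']$ at all times. We can then choose $\theta$ continuous on $[0,T]\times[p'',p']$. It varies by $O(\sqrt\hbar)$ along the segment, and
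\[
\tfrac12\big(\zf(T,p')-\zf(T,p'')\big)=\alpha\,\xi\cdot\int_0^Tn\dif t+O(\sqrt\hbar).
\]
The claim follows from the identity $\U_{ad}(T,p)\Pi_\pm(p)=e^{\mp i\zf/2}e^{-i(\theta(T)-\theta(0))\sigma_3/2}\Pi_\pm(p)$.
\end{proof}

\subsection*{$III$: Controls at the threshold}

\begin{proof}[Proof of Th. \ref{th_limit}(ii)]
Take $f_T=\operatorname{sgn}\Delta(p)\,(\Pi_+(p)-\Pi_-(p))$. For controls with zero mean we have $\Phi^0(u)=\int|\Delta|\dif p$ and, uniformly in $u$,
\[
\Phi^\hbar(u)=\int|\Delta|\,(1-2P_u)\dif p+o(1).
\]
We need admissible controls with $\liminf\int|\Delta|P_u\dif p>0$. If $\gamma'=0$, we apply Th. \ref{th_energy} with $\ze=1/2$ to a disc $\Omega$ on which $|\Delta|$ has a positive lower bound. The cost is below $c\,\hbar^{-2/3}$ if the disc is small enough.

Let $\gamma'>0$, and choose $\rho$ so that $\Delta\not\equiv0$ on $|p|<\rho$. Let $h\in C^\infty(\R)$ be equal to $0$ on $(-\infty,0]$ and to $\rho$ on $[1,\infty)$, with $h'>0$ in between. Put $\tau=\lambda^{-1/3}$. For a unit vector $e$, consider the straight passage $a(t)=h(t/\tau)e$, $0\le t\le\tau$, and let $P_e$ be its transition probability.

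Take $p=re+\tau ye^\perp$, with $r=h(t_r)\in(0,\rho)$ and $y\ne0$. In the time $t'$ defined by $t/\tau=t_r+\tau t'$, the generator of Eq. \eqref{fiber} is, in a suitable basis,
\[
\frac{r-h(t_r+\tau t')}{\tau}\,\sigma_3+y\,\sigma_1 .
\]
On bounded intervals it converges to $-h'(t_r)\,t'\sigma_3+y\sigma_1$. During the whole passage, the coefficient of $\sigma_3$ is monotone, has modulus at least a positive multiple of $|t'|$, and has two bounded derivatives. By Eq. \eqref{adiab}, the adiabatic error on $|t'|\ge\Theta$ is $O(\Theta^{-2})$, uniformly in $\tau$. The Landau--Zener formula then gives $P_e(p)\to e^{-\pi y^2/h'(t_r)}$, locally uniformly in $(r,y)$. By Fatou's lemma, for each fixed $p$ with $0<|p|<\rho$ there is $c(p)>0$ such that the mean of $(1-2P_e(p))^2$ over the directions $e$ is at most $1-c(p)\tau$ for small $\tau$.

The generator is real and symmetric. The return passage therefore has the transposed propagator and the same transition probability. We perform $N=\lfloor c'/\tau\rfloor$ round trips in independent, uniformly distributed directions. After each passage we insert an independent rest, distributed as $\tau$ times the one in Lemma \ref{lem_glue}. The control is smooth and has zero mean. Its duration is at most $4c'$, and its cost is at most $CN\tau^{-3}\le Cc'\hbar^{-4/3}$. It is thus admissible if $c'$ is small.

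For given directions, Eq. \eqref{deph} holds with $\lambda\tau|p-a_l|$ in place of $|p-a_l|$. Since $|a_l|\in\{0,\rho\}$, its right side is $O(N\lambda^{-2})$ for fixed $p$ with $0<|p|<\rho$. Averaging over the directions, we obtain
\[
\limsup_{\hbar\to0}\mathbb E\big(1-2P_u(p)\big)\le e^{-c'c(p)}<1 .
\]
Fatou's lemma gives $\liminf\mathbb E\int|\Delta|P_u\dif p>0$. For each $\hbar$, we choose a realization that reaches at least the mean.
\end{proof}

\section{Conclusions}

We have studied a planar Rashba gas with an in-plane Zeeman field, controlled by a uniform electric field. For given duration and energy, resonance and interference cannot raise the number of interband transitions above a universal multiple of the Schwinger value. To leading order, the minimal energy for inverting the bands on a regular region depends on the region only through its area. At strong coupling, for a band-diagonal gas with integrable density, the classical two-band model can replace the quantum dynamics for all costs $o(\hbar^{-2/3})$, or $o(\hbar^{-4/3})$ when the derivative of the field is penalized, and neither range can be enlarged. We have not determined $\kappa(\ze)$, nor whether Eq. \eqref{bound} holds with $\int|u|^{3/2}\dif t$ on the right side. Nonuniform potentials and an out-of-plane Zeeman field are not covered.

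\appendix
\section{Proof of Lemma \ref{lem_tools}}\label{app}

(i) Let $Y(t)=\int_0^t(\mathsf H_1-\mathsf H_2)\dif s$. Then $U_2^\dagger U_1-\sigma_0=-i\int_0^tU_2^\dagger\,\dot Y\,U_1\dif s$. We integrate by parts and use $\|\dot U_j\|=\|\mathsf H_j\|$.

(ii) Let $X=\int_0^\cdot\mathsf H_1\dif s$. Since $5/3<2$, Young's inequality \cite{Young} states that
\[
\Big\|\int_s^t\dot X(t')\,\big(U_1(t')-U_1(s)\big)\dif t'\Big\|\le C_0\,V_{[s,t]}(X)\,V_{[s,t]}(U_1),
\]
where the subscript indicates the variation on $[s,t]$. Hence $\|U_1(t)-U_1(s)\|\le V_{[s,t]}(X)(1+C_0V(U_1))$. Summing the $\frac53$-th powers over a partition, we get $V(U_1)\le V(X)(1+C_0V(U_1))$. Here $V(U_1)$ is finite, because $U_1$ is absolutely continuous. If $C_0V(X)\le1/2$, it follows that $V(U_1)\le2V(X)$. Otherwise $\|U_1-\sigma_0\|\le2\le4C_0V(X)$.

(iii) We follow \cite{CK,OSTTW}. By successive bisections, we divide $[0,T]$ into $2^l$ intervals $I_{l,i}$, each carrying a fraction $2^{-l}$ of $\int|w|^q\dif t$. Up to a set on which $w$ vanishes almost everywhere, every interval is a disjoint union of such intervals, with at most two from each generation $l$. Disjoint intervals use different $I_{l,i}$. Denoting the increment of $X_w$ on $I$ by $X_w(I)$, we obtain
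\[
V(X_w)\le2\sum_{l\ge0}\Big(\sum_i|X_w(I_{l,i})|^{5/3}\Big)^{3/5}.
\]
The hypothesis, applied to $w\mathbf 1_{I_{l,i}}$, gives $\|X_w(I_{l,i})\|_{L^2(Q)}\le A\,2^{-l/q}\|w\|_{L^q}$. By Minkowski's inequality, the $l$-th term has $L^2(Q)$ norm at most $A\,2^{l(3/5-9/14)}\|w\|_{L^q}$. The series converges. \hfill$\square$

\end{document}
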